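# HOW MUCH SEARCH CAN FEATURE BUDGETS SHARE? THE OPTIMAL COST OF GROWING A TREE FOR EVERY MTRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random forest trees grown with different values of `mtry` can reuse one another's split searches when their feature subsets are coupled. We determine how much work the best coupling needs to grow one tree for each of the $p$ possible values. For $n$ rows and depth $d$, measure work in units of $npd$, the cost of one unrestricted tree, and put $h=\min\{d,\log_2(2n/d)\}$. For wide data, the worst-case optimum is $\Theta(d)$ if subsets are drawn level by level, as in existing shared search. It is $\Theta(\sqrt{dh})$ if each tree only has to keep its usual distribution. It is $\Theta(\sqrt d)$ if only the path of each test point has to keep its distribution, which still preserves expected loss at every forest size. One algorithm attains all three rates, by passing a stream of random ranks to neither child of a split, to the larger child, or to both. The lower bounds hold for least-squares CART on an explicit sample. Their main ingredient is a new inequality for couplings of product measures on a binary tree.

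## 1 INTRODUCTION

A random forest chooses each split from a random set of $m$ features out of $p$ (Breiman, 2001). Comparing all values of this budget, known as `mtry`, by separate fits costs on the order of $p$ unrestricted trees per replicate. Anonymous (2026) reduces the cost of such comparisons by *shared search*. At each node, all budgets expose prefixes of one random permutation, and budgets that have chosen the same splits so far use the same featurewise calculations. The saving is demonstrated by timing experiments. We ask how much search can be shared in principle, and whether prefixes are the best way to share it.

There is reason to expect something better. Two neighboring budgets of order $p$ choose different features at a node with probability of order $1/p$. If subsets are coupled one node at a time, these probabilities add up to $d/p$ along a path of length $d$. Yet the two laws of the whole sequence of $d$ choices are typically only about $\sqrt d/p$ apart in total variation. Coupling many decisions at once could therefore save a factor $\sqrt d$.

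Two obstacles stand in the way. Later decisions depend on nodes that have not been computed, and looking ahead would cost the searches we want to save. A tree also has many paths, which must be coupled simultaneously while sibling subtrees remain conditionally independent. We remove the first obstacle by coupling ranks, whose law does not depend on the data. The second obstacle is real, and we determine its price.

**Contributions.** First, we give a shared search that leaves the law of every tree unchanged and grows all $p$ trees for the work of $O(\sqrt{dh})$ unrestricted trees. Prefix sharing needs $\Theta(d)$ in the worst case. A variant that preserves the law of each prediction needs $O(\sqrt d)$.

Second, we prove a coupling inequality for independent labels on a complete binary tree. Under every coupling, agreement along a random path decays at a rate proportional to the total variation distance between the two label laws.

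Third, we construct a regression sample on which all three rates are optimal up to universal constants. Hence prefix sharing has the best possible worst-case order among exact methods at logarithmic depth, and is suboptimal at depths of larger order.

### 1.1 Related work

The closest work is Anonymous (2026, Section 4), which supplies the shared-search setting and proves no bound on the work saved by sharing. O'Connell (2026) uses nested prefixes as a proof device for comparing budgets. The rank law (2) appears in Chen et al. (2026) and Anonymous (2026). Extrapolated cross-validation reduces the number of trees per budget (Du et al., 2024), and exact unlearning reuses subtrees when the rows change (Brophy & Lowd, 2021). Our aim resembles that of regularization-path algorithms (Hastie et al., 2004), with a distribution to be reproduced at each parameter value.

The algorithm combines maximal coupling (Lindvall, 1992) with heavy-path decomposition (Sleator & Tarjan, 1983). Its third variant shares ranks across a level. Sharing a feature subset across a level, at one fixed budget, is considered by Guillame-Bert & Teytaud (2018). The square-root scale for a one-parameter family of product laws is familiar from universal coding (Shtarkov, 1987).

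Angel & Spinka (2019) and Makur & Singh (2023) study simultaneous couplings of many laws. Limitations of Markovian couplings, and gains from non-Markovian ones, are known in mixing theory (Kumar & Ramesh, 2001; Hayes & Vigoda, 2003). Ahlberg (2011) shows that branching obstructs exact coupling in first-passage percolation. We know of no earlier form of Theorem 4.1, which concerns partial agreement and is uniform in the label laws.

**Notation and roadmap.** Write $[p]=\{1,\dots,p\}$ and $\|X\|_3=(\mathbb E|X|^3)^{1/3}$. The relation $\asymp$ hides universal positive constants. Section 2 defines the problem and states the rates. Sections 3 and 4 give the algorithm and the lower bounds. The appendix contains the proofs.

## 2 THE COST OF SHARED SEARCH

### 2.1 Trees, schemes, and work

Fix the sample on which the trees are grown. It may be a bootstrap sample, in which case repeated observations count as distinct rows. A node has an address $v\in\{0,1\}^*$, a depth $|v|$, and a row set $A$. A deterministic stopping rule, depending on $A$ and $|v|$, decides whether the node is *active*.

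Searching feature $j$ on $A$ returns its best admissible cut and the gain of that cut. Admissible cuts have two nonempty sides. Features are ranked by gain with a fixed tie rule, and those without an admissible cut come last. Given a *mask* $\xi_v\subseteq[p]$, an active node is split by the top-ranked feature in the mask. It becomes a leaf if that feature has no admissible cut. An array of masks indexed by addresses thus determines a tree. We call the array and its tree *ordinary* for budget $m$ if the masks are independent uniform $m$-subsets.

A *scheme* jointly generates an array of size-$m$ masks for each $m\in[p]$, giving trees $T_1,\dots,T_p$, together with a set $\mathcal S$ of searched pairs $(A,j)$. This set must contain $(A,j)$ whenever an active node of some $T_m$ has row set $A$ and has $j$ in its mask. The work is

$$W=\sum_{(A,j)\in\mathcal S}|A|. \tag{1}$$

Each search is charged once, even if its row set is reached by different sequences of splits. Schemes may depend on the sample in any way. We consider three requirements.

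- **Adapted.** For some filtration $(\mathcal F_t)$, all depth-$t$ masks are $\mathcal F_{t+1}$-measurable, and the depth-$t$ masks of any one budget are independent and uniform given $\mathcal F_t$.
- **Tree-exact.** Each $T_m$ has the law of an ordinary budget-$m$ tree.
- **Path-exact.** For each $m$ and each $x\in\mathbb R^p$, the sequence of splits met by $x$ in $T_m$ has its ordinary law.

Each requirement implies the next, and prefix sharing is adapted.

Path-exactness is enough to preserve prediction risk. Run a path-exact scheme independently on $B$ bootstrap samples. For each $m$ and $x$, the $B$ predictions then have their ordinary joint law. The expected test loss is therefore unchanged for every pointwise loss and every $B$. So is the law of each row's out-of-bag score, including the corrected score of Anonymous (2026, Section 4.2). Joint laws across several points may change.

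### 2.2 Three optimal rates

Let $D_m$ be the number of active nodes containing a uniformly chosen row in an ordinary budget-$m$ tree. Let $\mathfrak D(n,p,d)$ consist of the samples with at most $n$ rows, $p$ features, and $\max_m\|D_m\|_3\le d$. This condition covers trees with a depth cap, as well as fully grown trees with occasional long paths. The unrestricted tree $T_p$ costs at most $npd$.

Consider least-squares CART with minimum leaf size one, where a node is active if its responses are not all equal. Define

$$\mathcal W_{\rm adapt},\ \mathcal W_{\rm tree},\ \mathcal W_{\rm path}=\sup_{\mathfrak D(n,p,d)}\ \inf_{\text{schemes}}\ \frac{\mathbb EW}{npd},$$

with the infimum taken over the respective class of schemes.

**Theorem 2.1 (Optimal cost of all budgets)** Let $16\le d\le n$ and $p\ge d\log_2d$, and put $h=\min\{d,\log_2(2n/d)\}$. Then

$$\mathcal W_{\rm adapt}\asymp d,\qquad \mathcal W_{\rm tree}\asymp\sqrt{dh},\qquad \mathcal W_{\rm path}\asymp\sqrt d .$$

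The theorem combines Theorems 3.2 and 4.2 below. The rates take the following values at several depths.

| Depth $d$ | Adapted | Tree-exact | Path-exact |
|---|---|---|---|
| $\log n$ | $\log n$ | $\log n$ | $\log^{1/2}n$ |
| $\log^2n$ | $\log^2n$ | $\log^{3/2}n$ | $\log n$ |
| $n^a$, fixed $0<a<1$ | $n^a$ | $n^{a/2}\log^{1/2}n$ | $n^{a/2}$ |
| $n$ | $n$ | $n^{1/2}$ | $n^{1/2}$ |

The tree-exact rate moves from the adapted rate to the path-exact rate as trees become deeper. The intermediate range is relevant because CART tends to cut near the ends of noisy features, producing unbalanced splits (Ishwaran, 2015).

## 3 SHARING THROUGH RANK STREAMS

### 3.1 Coupling ranks in blocks

Set $N_0=p$ and $N_{i+1}=\lfloor N_i/2\rfloor$, stopping at one. The *bands* $(N_i/2,N_i]$ partition the budgets, and $\sum_iN_i\le2p$. We treat the bands independently. Fix one, with top budget $N$.

At each address $v$, draw an independent uniform *pool* $\mathcal P_v$ of $N$ features. Whatever the ranking of this pool, the best member of a uniform $m$-subset of it has pool rank $r$ with probability

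$$\pi_m(r)=\binom{N-r}{m-1}\Big/\binom Nm. \tag{2}$$

Ranks can therefore be drawn before the nodes that will use them are known.

A *block* of length $\ell$ holds one vector with law $\pi_m^{\otimes\ell}$ for each budget $m$ in the band. These vectors are generated in increasing order of $m$ by maximal coupling. Let $L=\pi_{m+1}^{\otimes\ell}/\pi_m^{\otimes\ell}$. Given the vector $z$ of budget $m$, retain it for budget $m+1$ with probability $\min\{1,L(z)\}$. Otherwise, draw from the law proportional to $(\pi_{m+1}^{\otimes\ell}-\pi_m^{\otimes\ell})_+$.

**Lemma 3.1 (Neighboring budgets)** For $N/2<m<N$, put

$$\chi_m^2=\frac{N+1}{m(m+2)(N-m)}.$$

Then $\sum_m\chi_m<3$, and $\mathbb E\{1-L(z)\}_+^2\le4\ell\chi_m^2$ for $z\sim\pi_m^{\otimes\ell}$.

A block of length $\ell$ thus changes only $O(\sqrt\ell)$ times in expectation as the budget crosses the entire band.

### 3.2 Passing streams to children

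Attach to each address $u$ a *stream* of ranks $R_u^m(1),R_u^m(2),\dots$. Positions $2^i,\dots,2^{i+1}-1$ form one block, for each $i\ge0$. All blocks and pools are independent.

Each node of $T_m$ carries a pointer $(u,s)$ to position $s$ of stream $u$. The root points to position one of its own stream. An active node at address $v$ performs three steps.

1. Search the features in $\mathcal P_v$, reusing any earlier search on the same rows.
2. Split by the feature with pool rank $R_u^m(s)$, or stop if it has no admissible cut.
3. Give pointer $(u,s+1)$ to each child that *inherits* the stream. Any other child starts at position one of its own stream.

Formally, the mask consists of the selected feature and $m-1$ pool features drawn uniformly from those ranked below it. Masks at unused addresses are independent and uniform. An implementation never has to draw these masks.

**Theorem 3.2 (Three inheritance rules)** Take any split criterion and stopping rule as in Section 2.1, any $p\ge1$ and $1\le d\le n$, and any sample in $\mathfrak D(n,p,d)$.

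(i) If neither child inherits, the scheme is adapted and $\mathbb EW\le14\,npd\cdot d$.

(ii) If the child with more rows inherits, with ties going left, the scheme is tree-exact and $\mathbb EW\le242\,npd\sqrt{dh}$.

(iii) If both children inherit, the scheme is path-exact and $\mathbb EW\le50\,npd\sqrt d$.

Under rule (ii), no rank is used twice in one tree, which gives exactness. A row changes stream only when its node at least halves in size. Its path therefore consists of few runs, and a run of length $\tau$ contributes $O(\sqrt\tau)$ to the overhead.

The algorithm does not need to know $d$, and it searches only nodes that belong to an output tree. Appendix A.3 shows that generating the ranks is cheap, and bounds the work of prefix sharing for comparison.

## 4 LIMITS OF SHARING

### 4.1 Coupling on a branching tree

Label the vertices of depth less than $k$ in the complete binary tree. For two labelings $\omega,\omega'$, let $\rho_k(\omega,\omega')$ be the fraction of strings $c\in\{0,1\}^k$ such that the labelings differ at some proper prefix of $c$, including the empty prefix.

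**Theorem 4.1 (Agreement on a binary tree)** Let $\mu,\nu$ be laws on a finite set, at total variation distance $\delta$. Suppose the labels of $\omega$ are i.i.d. $\mu$ and those of $\omega'$ are i.i.d. $\nu$. Under every coupling,

$$\mathbb E\{1-\rho_k(\omega,\omega')\}\le4\exp(-\delta k/2080). \tag{3}$$

Independent maximal couplings at the vertices give agreement $(1-\delta)^k$. For $\delta\le1/2$, the rate in (3) is therefore optimal up to a constant. A single path behaves differently. Two Bernoulli sequences with means in $[1/4,3/4]$ that differ by $\delta$ can be kept equal, with constant probability, for order $\delta^{-2}$ steps. Branching reduces this length to order $\delta^{-1}$.

The proof constructs a statistic that detects the change of label law and is Lipschitz in $\rho_k$. The sum of the level averages detects the change, but one unusual subtree can affect it at every level. We clip the averages recursively, in intervals whose lengths have a bounded sum. This controls each subtree's influence and retains most of the change in mean.

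### 4.2 A CART sample that is hard for every scheme

The lower bound also applies when only some budgets are requested. Call a set of $G$ budgets in $(p/2,p]$ *spread* if consecutive members differ by at least $p/(8G)$.

**Theorem 4.2 (Matching lower bounds)** There is a universal $c_0>0$ with the following property. Under the conditions of Theorem 2.1, some sample in $\mathfrak D(n,p,d)$ has binary features, has at most $d$ active nodes on every possible path, and forces every scheme for a spread set of $G$ budgets to satisfy

$$\frac{\mathbb EW}{npd}\ge c_0\begin{cases}\min\{G,d\}&\text{if it is adapted},\\ \min\{G,\sqrt{dh}\}&\text{if it is tree-exact},\\ \min\{G,\sqrt d\}&\text{if it is path-exact}.\end{cases}$$

The set of all budgets in $(p/2,p]$ is spread and has $G\ge d$, so this completes Theorem 2.1. For smaller $G$, the bounds are matched by the cheaper of separate fitting and Theorem 3.2.

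On this sample, CART makes order $h$ balanced splits along a typical path, separated by runs of order $d/h$ splits that trim off a few rows. The rows that remain record which features were exposed. Treating each run as one label, two budgets at distance $\Delta p$ have label laws at distance about $\Delta\sqrt{d/h}$. By Theorem 4.1, their nodes rarely coincide once $\Delta$ is much larger than $1/\sqrt{dh}$.

## 5 DISCUSSION

The cost of comparing feature budgets depends on what the coupling must preserve. Drawing subsets level by level costs a factor $d$. Keeping the law of each tree costs $\sqrt{dh}$, and keeping the law of each path costs $\sqrt d$. A geometric grid with a fixed ratio already costs $O(npd)$ without sharing. Our results identify the level at which the cost stops growing as the grid is refined.

The rates are worst-case statements about featurewise searches. The lower bounds do not cover methods that identify a winning feature without searching every exposed one. The constants are not optimized, and we make no claim about wall time. Path-exact sharing may also increase the Monte Carlo variance of a score averaged over rows. The cost of preserving joint laws at pairs of points, and the rates for $p<d\log_2d$, remain open.

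## APPENDIX CONTENTS

1. Appendix A proves Lemma 3.1 and Theorem 3.2 by charging each change of path to a changed block.
2. Appendix B proves Theorem 4.1 using recursively clipped averages.
3. Appendix C constructs the CART sample and proves Theorem 4.2 by counting coincidences between budgets.

## A PROOFS FOR RANK STREAMS

### A.1 Neighboring budgets

*Proof of Lemma 3.1.* The support of $\pi_{m+1}$ lies in that of $\pi_m$, where the likelihood ratio is

$$L_1(r)=\frac{(m+1)(N-m+1-r)}{m(N-m)}.$$

Under $\pi_m$, the rank is the minimum of a uniform $m$-subset of $[N]$. Its variance is $m(N+1)(N-m)/\{(m+1)^2(m+2)\}$. Since $L_1$ is affine with mean one, $\mathbb E(1-L_1)^2=\chi_m^2$.

From $m\ge(N+1)/2$ we obtain $\chi_m^2\le4/\{N(N-m)\}$. Hence

$$\sum_m\chi_m\le\frac2{\sqrt N}\sum_{1\le j<N/2}j^{-1/2}\le2\sqrt2<3.$$

Put $a=\mathbb E\sqrt{L_1}\in[0,1]$. Using $(1-L)_+\le2|1-\sqrt L|$ and independence of the coordinates,

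$$\mathbb E(1-L)_+^2\le8(1-a^\ell)\le8\ell(1-a)=4\ell\,\mathbb E(1-\sqrt{L_1})^2\le4\ell\chi_m^2.\qquad\square$$

### A.2 Exactness and work

*Proof of Theorem 3.2.*

**Exactness.** For fixed $m$, all the variables $R_u^m(s)$ are i.i.d. $\pi_m$ and independent of the pools. Suppose a node reads a pool and a rank that have not been read before. By (2), its mask is a uniform $m$-subset of a uniform $N$-subset of $[p]$. It is therefore uniform given everything read so far.

Under rule (ii), distinct nodes of $T_m$ have distinct pointers, and each pointer is determined by the node's ancestors. Exploring $T_m$ in breadth-first order shows that it is ordinary.

Under rule (iii), pools and pointers are distinct along the path of any fixed $x$. The same argument applies to that path.

Under rule (i), let $\mathcal F_t$ be generated by all randomness attached to addresses of depth less than $t$. A node of depth $t$ uses only the randomness at its own address, so the scheme is adapted.

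**A general work bound.** Fix a band and choose a row uniformly, independently of the scheme. Let $D_m$ count the active nodes on its path in $T_m$. By path-exactness, $\|D_m\|_3\le d$.

Let $\mathcal B_m$ be the set of blocks from which this path reads. Write $\ell_b$ for the length of block $b$, and put

$$\Lambda_m=\sum_{b\in\mathcal B_m}\sqrt{\ell_b}.$$

Suppose that $\|\Lambda_m\|_3\le\lambda$ for all budgets.

For $m<N$, let $E_m$ be the event that the row has different paths in $T_m$ and $T_{m+1}$. Charge each distinct path to the largest budget that follows it. Since each active node searches $N$ features, the expected work of the band is at most

$$nN\Big\{\mathbb ED_N+\sum_{N/2<m<N}\mathbb E(D_m\mathbf 1_{E_m})\Big\}. \tag{4}$$

If every block in $\mathcal B_m$ is retained from $m$ to $m+1$, induction along the path shows that the addresses, row sets, pointers, and splits agree. Condition on the row, the pools, and all ranks of budget $m$. Block $b$ then fails to be retained with probability $y_b=(1-L_b)_+$, where $L_b$ is its likelihood ratio. Therefore

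$$\mathbb E(D_m\mathbf 1_{E_m})\le\mathbb E\Big(D_m\sum_{b\in\mathcal B_m}y_b\Big).$$

The event $\{b\in\mathcal B_m\}$ is decided before any entry of $b$ is read, so it is independent of $y_b$. Lemma 3.1 gives

$$\mathbb E\sum_{b\in\mathcal B_m}\frac{y_b^2}{\sqrt{\ell_b}}\le4\chi_m^2\,\mathbb E\Lambda_m .$$

Write $D_my_b=(D_m\ell_b^{1/4})(y_b\ell_b^{-1/4})$. The Cauchy–Schwarz and Hölder inequalities yield

$$\mathbb E(D_m\mathbf 1_{E_m})\le\{\mathbb E(D_m^2\Lambda_m)\}^{1/2}\{4\chi_m^2\mathbb E\Lambda_m\}^{1/2}\le2\chi_md\lambda .$$

Insert this in (4), use $\sum_m\chi_m<3$, and sum over the bands. We obtain

$$\mathbb EW\le2npd(1+6\lambda). \tag{5}$$

**The three rules.** Divide the path into maximal runs of active nodes that read the same stream. A run of length $\tau$ reads positions $1,\dots,\tau$, so its contribution to $\Lambda_m$ is $\sum_{2^i\le\tau}2^{i/2}\le4\sqrt\tau$.

Under rule (i), $\Lambda_m=D_m$, and we may take $\lambda=d$. Under rule (iii) there is one run, and we may take $\lambda=4\sqrt d$.

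Under rule (ii), let the run lengths be $\tau_0,\tau_1,\dots$. A new run starts only at a child with at most half of its parent's rows. Run $j$ thus starts with at most $n2^{-j}$ rows. Row counts strictly decrease along a path, so $\tau_j\le n2^{-j}$. With $j_0=\lceil\log_2(n/d)\rceil$,

$$\sum_j\sqrt{\tau_j}\le\sqrt{j_0D_m}+\sum_{j\ge j_0}\sqrt{n2^{-j}}\le\sqrt{j_0D_m}+4\sqrt d .$$

Both $j_0$ and $1$ are at most $\log_2(2n/d)$, so $\|\Lambda_m\|_3\le20\sqrt{d\log_2(2n/d)}$. We also have $\Lambda_m\le4D_m$. Hence we may take $\lambda=20\sqrt{dh}$. Substituting the three values of $\lambda$ in (5) proves the theorem. $\square$

### A.3 Sampling cost and prefix sharing

A block is generated when it is first needed. To sample its residual law, propose $z\sim\pi_{m+1}^{\otimes\ell}$ and accept with probability $\{1-1/L(z)\}_+$. The acceptance probability equals the probability that a residual draw is needed. Each budget therefore uses one proposal in expectation, and the block takes $O(N\ell)$ expected rank draws and arithmetic operations. The path that first opens this block has already read $\ell-1$ positions of its stream. Charging the block to the last $\lceil\ell/2\rceil$ nodes of that run gives $O(N)$ operations per node, and each such node also searches $N$ features.

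For comparison, suppose every path has at most $d$ active nodes. Under prefix sharing, budgets $m$ and $m+1$ choose different features at a common node with probability $1/(m+1)$. They separate along a given row's path before depth $t$ with probability at most $t/(m+1)$. Until then, budget $m$ needs no searches of its own. The expected number of depth-$t$ searches involving this row is thus at most $p+\sum_{m<p}mt/(m+1)\le p(t+1)$. Summing over rows and depths gives $\mathbb EW\le npd(d+1)/2$. Theorem 4.2 shows that this order is attained.

## B PROOF OF THE COUPLING INEQUALITY

Write $\mathbb E_\theta$ for expectation under independent Bernoulli$(\theta)$ coordinates. We use the Margulis–Russo formula, which follows by differentiating the product law:

$$\frac{\mathrm d}{\mathrm d\theta}\mathbb E_\theta g=\sum_i\mathbb E_\theta\{g(x^{i\to1})-g(x^{i\to0})\}. \tag{6}$$

*Proof of Theorem 4.1.* Assume $\delta>0$. Replace each label by the indicator of a set that attains the total variation distance. This can only increase agreement. We may therefore take $\mu$ and $\nu$ to be Bernoulli with means $q$ and $q+\delta$.

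**Clipped averages.** Define functions $F_j$ on $\{0,1\}^{2^j}$ recursively. Set $F_0(x)=x$ and $J_0=[0,1]$. For $j\ge1$, let $U_j$ be the average of $F_{j-1}$ over the two halves of the input. Let $F_j$ be the point nearest to $U_j$ in

$$J_j=[\mathbb E_qU_j-b_j,\ \mathbb E_qU_j+\delta+b_j],\qquad b_j=2^{-j}+2\cdot2^{-j/3}.$$

Clipping is monotone and 1-Lipschitz. By induction, $U_j$ and $F_j$ are nondecreasing, change by at most $2^{-j}$ when one coordinate flips, and have variance at most $2^{-j}/4$ for every $\theta$.

Fix $\theta\in[q,q+\delta]$. By (6), $\mathbb E_\theta U_j\in[\mathbb E_qU_j,\mathbb E_qU_j+\delta]$. Chebyshev's inequality gives

$$\Pr_\theta\{|U_j-\mathbb E_\theta U_j|>2\cdot2^{-j/3}\}\le2^{-j/3}/16. \tag{7}$$

One input coordinate of $F_\ell$ passes through one copy each of $U_1,\dots,U_\ell$. Since $\sum_{j\ge1}2^{-j/3}<4$, with probability at least $3/4$ none of these copies has the deviation in (7). Each then lies in $J_j$ at distance at least $2^{-j}$ from its endpoints. None is clipped before or after the coordinate is flipped, so the flip changes $F_\ell$ by exactly $2^{-\ell}$. Monotonicity and (6) imply

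$$\mathbb E_{q+\delta}F_\ell-\mathbb E_qF_\ell\ge3\delta/4. \tag{8}$$

**A Lipschitz statistic.** Put $w=\lceil1/\delta\rceil$. For a labeling of the first $w$ levels, let

$$f(\omega)=\sum_{\ell=0}^{w-1}F_\ell(\text{labels at depth }\ell),$$

with the labels in lexicographic order. By (8) and independence of the levels,

$$\mathbb E_{q+\delta}f-\mathbb E_qf\ge3/4,\qquad\operatorname{Var}_\theta f\le1/2. \tag{9}$$

Change the labels at a vertex $v$ and its descendants arbitrarily. In the computation of $F_\ell$, for $\ell\ge|v|$, the intermediate value at $v$ remains in $J_{\ell-|v|}$. Each of the $|v|$ later averaging steps halves its change. The change in $f$ is thus at most

$$2^{-|v|}\sum_{j=0}^{w-1}|J_j|\le2^{-|v|}\Big\{1+(w-1)\delta+2\sum_{j\ge1}b_j\Big\}\le20\cdot2^{-|v|}.$$

For two labelings, $\rho_w$ equals the sum of $2^{-|v|}$ over the disagreeing vertices that have no disagreeing proper ancestor. Replacing their subtrees one at a time gives

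$$|f(\omega)-f(\omega')|\le20\rho_w(\omega,\omega'). \tag{10}$$

**One slab.** A *slab* consists of a vertex and its descendants over $H=w+11$ levels in total. Let $\bar f$ average $f$ over the $2^{11}$ subtrees rooted at depth $11$ of the slab. Then $\operatorname{Var}_\theta\bar f\le2^{-12}$.

Call a slab *typical* for a labeling if $\bar f$ is within $1/4$ of its mean under that labeling's law. This fails with probability at most $2^{-8}$. If a slab is typical for both labelings, its two values of $\bar f$ differ by at least $1/4$, by (9). The slab's $\rho_H$ is at least the average of $\rho_w$ over the $2^{11}$ subtrees. Hence (10) gives $\rho_H\ge1/80$ on such a slab.

**Iteration.** Choose $c\in\{0,1\}^k$ uniformly, independently of the labelings. Its path crosses $K=\lfloor k/H\rfloor$ disjoint slabs, rooted at depths $0,H,\dots,(K-1)H$. Given $c$, these slabs are independent within each labeling. For either labeling, the probability that at least $K/4$ of them are atypical is at most $2^K(2^{-8})^{K/4}=2^{-K}$. Outside these two events, at least $K/2$ slabs are typical for both.

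Now condition on both labelings and reveal $c$ one slab at a time. Let $V_j$ count the doubly typical slabs among the first $j$. Whether the next slab is doubly typical is known on reaching its root. If it is, the path meets a disagreement there with probability at least $1/80$. Consequently

$$(79/80)^{-V_j}\,\mathbf 1\{\text{the path meets no disagreement in its first }j\text{ slabs}\}$$

is a supermartingale starting at one. It follows that

$$\mathbb E(1-\rho_k)\le2\cdot2^{-K}+(79/80)^{K/2}\le3e^{-K/160}.$$

Finally, $H\le13/\delta$ gives $K\ge\delta k/13-1$, which proves (3). $\square$

## C PROOF OF THE LOWER BOUNDS

### C.1 The sample

Set $k=\max\{1,\lfloor h/16\rfloor\}$ and $\tau=\lfloor d/(16k)\rfloor$. Since $d\ge16$ and $1\le h\le d$,

$$\tau\ge1,\qquad h/32\le k\le h,\qquad d/32\le k\tau\le d/16. \tag{11}$$

Define a *script* with $k$ rounds, each consisting of $\tau$ *trimming* steps followed by one *halving* step. After the rounds comes a *tail* of $k\tau$ further trimming steps. Number the steps $t=1,\dots,t_*$, where $t_*=2k\tau+k\le3d/16$.

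The rows are the pairs $(c,s)\in\{0,1\}^k\times S$, where $|S|=\lfloor n2^{-k}\rfloor$. By (11), $n2^{-k}\ge d/2\ge8k\tau$, so $|S|\ge8k\tau$. Reserve two elements $\alpha_t,\beta_t\in S$ for each trimming step $t$, all distinct. Call the other elements of $S$ *plain*. Their number is at least $|S|/2\ge\max\{4,n2^{-k}/4\}$.

Partition the features into $t_*$ groups, each of size at least $\lfloor p/t_*\rfloor\ge\log_2d$.

- If $t$ is the halving step of round $i$, put $\phi_t(c,s)=c_i$. Every feature of group $t$ equals $\phi_t$.
- If $t$ is a trimming step, put $\phi_t(c,s)=\mathbf 1\{s=\alpha_t\}$. One feature of group $t$, called *sharp*, equals $\phi_t$. The others equal $\mathbf 1\{s\in\{\alpha_t,\beta_t\}\}$.

The response is $Y=\sum_t\epsilon^t\phi_t$, for a small $\epsilon>0$ chosen below. At a split, rows with feature value $0$ go to child $0$.

There are at most $5k\tau$ distinct binary columns, and each can split a path only once. Every path thus has at most $5k\tau+1\le d$ active nodes, and the sample belongs to $\mathfrak D(n,p,d)$.

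Call a row set *scripted for step $t$* if it has the form $C\times S'$ with the following properties. The subcube $C$ fixes exactly the bits of the halving steps before $t$. The set $S'$ is obtained from $S$ by deleting $\alpha_u$, and possibly $\beta_u$, for each trimming step $u<t$. The root is scripted for step one.

**Lemma C.1 (CART follows the script)** For sufficiently small $\epsilon$, every node scripted for step $t$ is active, and group $t$ outranks all other features there. At a trimming step, the sharp feature ranks first.

*Proof.* On a scripted row set $A$, each $\phi_u$ with $u<t$ is constant, while $\phi_t$ is not. Hence $Y$ is nonconstant for small $\epsilon$. The gain of a nonconstant binary feature $g$ is

$$|A|\frac{\operatorname{Cov}_A(Y,g)^2}{\operatorname{Var}_A(g)}=\epsilon^{2t}|A|\operatorname{Var}_A(\phi_t)\{\operatorname{Corr}_A(\phi_t,g)^2+O(\epsilon)\}.$$

At a halving step, the squared correlation is one for group $t$ and zero for every other nonconstant feature.

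At a trimming step, put $M=|S'|\ge6$. The squared correlation is one for the sharp feature, and $(M-2)/\{2(M-1)\}\in[2/5,1/2)$ for the rest of its group. A nonconstant feature from another trimming group indicates $a\in\{1,2\}$ elements of $S'\setminus\{\alpha_t\}$. Its squared correlation is $a/\{(M-1)(M-a)\}\le1/10$. Nonconstant halving features have correlation zero.

There are finitely many scripted row sets, so one $\epsilon$ preserves all these strict comparisons. $\square$

### C.2 Counting distinct nodes

*Proof of Theorem 4.2.* Let $I$ be the spread set of $G$ budgets. For $c\in\{0,1\}^k$, fix a row $x_c=(c,s)$ with $s$ plain. Let $v_t(c)$ be the address reached before step $t$ by taking child $0$ at trimming steps and child $c_i$ at the $i$th halving step.

**Ordinary masks.** We associate with each pair $(m,c)$ an ordinary array that generates the actual path of $x_c$ in $T_m$.

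- For an adapted scheme, use its own array for budget $m$.
- For a tree-exact scheme, draw one array from the conditional law of an ordinary array given that its tree is $T_m$, and use it for every $c$.
- For a path-exact scheme, draw one array for each $c$ from the conditional law given the path of $x_c$.

In each case the relevant exactness property makes the array ordinary.

Call $m$ *good for $c$* if the mask at $v_t(c)$ meets group $t$ for every step $t$. Since $m>p/2$, a mask misses a given group with probability at most $2^{-\log_2d}=1/d$. Hence $m$ is good for $c$ with probability at least $1-t_*/d\ge1/2$.

Define the *word* $\sigma_m(c)\in\{0,1\}^{k\tau}$ by recording, for each trimming step $t$ before the tail, whether the mask at $v_t(c)$ contains the sharp feature of group $t$. Its bits are i.i.d. Bernoulli$(m/p)$.

**Distinct words require separate searches.** If $m$ is good for $c$, Lemma C.1 and induction show that $x_c$ passes through a scripted node at every step. After trimming step $t$, this node retains $\beta_t$ exactly when the sharp feature was exposed.

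Each tail node therefore has the form $\{c\}\times S'$. Its row set determines $c$, determines the step through the remaining elements $\alpha_u$, and determines the word through the remaining elements $\beta_u$. It has at least $n2^{-k}/4$ rows, and more than $p/2$ features are searched on it.

Let $Z_c$ be the number of distinct words among the budgets in $I$ that are good for $c$. From now on, choose $c$ uniformly and independently of everything else. There are $k\tau\ge d/32$ tail steps, so

$$\mathbb EW\ge\frac{npd}{256}\,\mathbb EZ_c. \tag{12}$$

**Coincidences between two budgets.** Let $\kappa$ equal $k\tau$, $k\sqrt\tau$, or $\sqrt{k\tau}$ in the adapted, tree-exact, and path-exact cases, respectively. For $m<m'$ and $\Delta=(m'-m)/p$, we claim that

$$\Pr\{\sigma_m(c)=\sigma_{m'}(c)\}\le4e^{-c_1\kappa\Delta} \tag{13}$$

for a universal $c_1>0$.

In the adapted case, each successive pair of bits agrees with conditional probability at most $1-\Delta$. The left side of (13) is thus at most $e^{-k\tau\Delta}$.

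In the path-exact case, use the Hellinger affinity $\sum_z\sqrt{P(z)Q(z)}$. It bounds the agreement probability of any coupling and is multiplicative over products. For two laws at total variation distance $\Delta$, it is at most $\sqrt{1-\Delta^2}$. Hence

$$\Pr\{\sigma_m(c)=\sigma_{m'}(c)\}\le e^{-k\tau\Delta^2/2}\le2e^{-\sqrt{k\tau}\,\Delta}. \tag{14}$$

In the tree-exact case, the first inequality in (14) still holds, and it proves (13) when $\sqrt\tau\Delta>1$. Suppose that $\sqrt\tau\Delta\le1$. The $\tau$ bits of round $i$ depend on $c$ only through $(c_1,\dots,c_{i-1})$. Regard them as the label of this prefix. Different prefixes use disjoint sets of addresses in a single ordinary array. Budget $m$ therefore gives an i.i.d. labeling of the binary tree, with label law Bernoulli$(\gamma)^{\otimes\tau}$ for $\gamma=m/p$. The same holds for $m'$, with $\gamma+\Delta$ in place of $\gamma$.

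The two label laws have total variation distance $\delta\ge\frac3{20}\sqrt\tau\Delta$. This is a special case of Kontorovich (2024, Theorem 1), and it has a short direct proof. Clip the sum of the $\tau$ bits to $[\tau\gamma-2\sqrt\tau,\ \tau\gamma+3\sqrt\tau]$. For $\theta\in[\gamma,\gamma+\Delta]$, the sum is within $\sqrt\tau$ of $\tau\theta$ with probability at least $3/4$. On that event, no single flip causes clipping. By (6), the means of the clipped sum under the two laws differ by at least $3\tau\Delta/4$. Its range has length at most $5\sqrt\tau$, which gives the bound on $\delta$. Theorem 4.1 now proves (13).

**From coincidences to distinct words.** Let $\Gamma$ count the budgets in $I$ that are good for $c$. Let $\Pi$ count the ordered pairs in $I^2$ with equal words, including the diagonal. The Cauchy–Schwarz inequality gives $\Gamma^2\le Z_c\Pi$, and a second application gives $(\mathbb E\Gamma)^2\le\mathbb EZ_c\,\mathbb E\Pi$.

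We have $\mathbb E\Gamma\ge G/2$. Since $I$ is spread, (13) implies

$$\mathbb E\Pi\le G\Big\{1+8\sum_{j\ge1}e^{-c_1\kappa j/(8G)}\Big\}\le G\Big(1+\frac{64G}{c_1\kappa}\Big).$$

Thus $\mathbb EZ_c\ge c_2\min\{G,\kappa\}$ for a universal $c_2>0$. By (11), the three values of $\kappa$ are at least $d/32$, $\sqrt{dh}/32$, and $\sqrt{d/32}$. Substitution in (12) completes the proof. $\square$
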